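\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathbf{A}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\DT}{DT}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Weighted $\ell_1$ on the simplex: Exact recovery by breaking ties twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local sparse coding represents a data point as a convex combination of nearby dictionary atoms. A theorem of Tasissa, Tankala and Ba states that, if the atoms have a unique Delaunay triangulation, a weighted $\ell_1$ program selects the vertices of the simplex in which the point lies. The usual proof is a short calculation resting on a geometric fact: every other atom lies strictly outside the circumsphere of that simplex. Deducing this fact from uniqueness ordinarily takes the theory of polyhedral subdivisions. We give a short, self-contained proof that does not use the fact. The lexicographically first solutions of the program define a Delaunay triangulation, and so do the last ones. Since there is only one such triangulation, the first and last solutions agree. The equivalence of weighted $\ell_0$ and weighted $\ell_1$ minimization follows.
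\end{abstract}

\section{Introduction}

In compressive sensing, a sparse solution of an underdetermined system $\y=\A\x$ is found by minimizing $\|\x\|_1$. Suppose that $\x$ is restricted to the probability simplex $\Delta^m=\{\x\in\real^m:\x\ge\mathbf 0,\ \sum_jx_j=1\}$. Then the $\ell_1$ norm is constant and cannot distinguish between solutions. For a dictionary $\A=[\va_1,\dots,\va_m]\in\real^{d\times m}$, \citet{ttb} weight each atom by its squared distance to $\y$ and solve
\begin{equation}\label{eq:lp}
\min_{\x\in\Delta^m}\quad \sum_{j=1}^m x_j\|\y-\va_j\|^2\quad\text{s.t.}\quad \y=\A\x .
\end{equation}
Their main result (Theorem 2 there) assumes that the atoms have a unique Delaunay triangulation. It concludes that any solution of \eqref{eq:lp} is supported on the vertices of the Delaunay simplex containing $\y$.

The proof in that paper uses the following property, which we call \emph{strictness}: for each $d$-simplex of the triangulation, all atoms other than its vertices lie strictly outside its circumsphere. The standard definition of a Delaunay triangulation only keeps atoms out of the open ball, and strictness is attributed to uniqueness without proof. The implication is true, but it is the harder part of the theorem. From one extra atom on one sphere, a second triangulation of the whole dictionary has to be produced.

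\textbf{Related work}: The link between \eqref{eq:lp} and Delaunay triangulations goes back at least to \citet{rajan}. The program also appears in quantization \citep{pw}, minimum variance problems \citep{strang} and econometrics \citep{al,opocher}. The closest work is \citep{mmt}, which extends the argument of \citet{ttb} to points on the boundary of a simplex. It obtains strictness by assuming general position, i.e., that no $d+2$ atoms are cospherical. This is stronger than uniqueness, as the corners of a square together with its center show. Under uniqueness alone, the standard route to strictness lifts the atoms to a paraboloid \citep{es} and refines the resulting polyhedral subdivision \citep{drs}.

Our tools are classical. That optimal supports of a linear program fit together into a triangulation is due to \citet{ww}; see also \citep{st}. The family $\T$ in our proof is modeled on the initial complex of a toric ideal \citep[Chapter 8]{sturmfels}. Lexicographic tie-breaking comes from \citet{dow} and is familiar in geometry as symbolic perturbation \citep{em}. We borrow these ideas, but use no result from these works.

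\textbf{Contributions}: We prove the recovery theorem under its original hypothesis, for every point of the convex hull. The proof reverses the usual direction. It reads a triangulation off the solutions of \eqref{eq:lp}, and uniqueness identifies that triangulation with the given one. It needs no strictness, lifting, polyhedral subdivision or duality, and no separate treatment of boundary points. To our knowledge, this proof of the theorem is new. If strictness is simply assumed, the classical calculation is shorter, and we do not claim to improve on it in that case (see Section \ref{sec:comparison}).

\section{Proposed Method}

We consider $m$ distinct atoms $\va_1,\dots,\va_m$ that affinely span $\real^d$. A \emph{representation} of $\y\in\conv(\A)$ is a vector $\x\in\Delta^m$ with $\A\x=\y$. An \emph{exchange} is a vector $\vv\in\real^m$ with $\sum_jv_j=0$ and $\A\vv=\mathbf 0$, so two representations of the same point differ by an exchange. For an index set $S$, we write $\conv(S)$ for the convex hull of $\{\va_j:j\in S\}$. The $j$-th standard basis vector of $\real^m$ is $\ve_j$.

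\begin{definition}\label{def:dt}
A \emph{triangulation} of $\A$ is a family $\T$ of subsets of $\{1,\dots,m\}$, closed under taking subsets and containing all singletons, such that each $\y\in\conv(\A)$ has exactly one representation whose support belongs to $\T$. This is the \emph{barycentric representation} of $\y$. The triangulation is \emph{Delaunay} if, for each $S\in\T$ with $|S|=d+1$, no atom lies strictly inside the circumsphere of $\conv(S)$.
\end{definition}

This is the usual notion of a triangulation, written in coordinates. The usual conditions are that the sets $\conv(S)$, $S\in\T$, cover $\conv(\A)$, that each $S$ indexes affinely independent atoms, and that $\conv(S)\cap\conv(S')=\conv(S\cap S')$. The first condition says that a barycentric representation exists. The other two make it unique, since representations supported in $S$ and in $S'$ must both equal one supported in $S\cap S'$. Conversely, uniqueness gives the intersection condition at once. It also gives independence, since otherwise a small non-zero exchange supported in $S$ could be added to the uniform weights on $S$.\footnote{One may equally list only the $d$-simplices. They are closed and the other simplices are nowhere dense, so they cover $\conv(\A)$. Each $S\in\T$ is then a face of any $d$-simplex that contains its centroid.}

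\begin{definition}
The \emph{weighted $\ell_1$ metric} centered at $\z\in\real^d$ is $\ell_{\z}(\x)=\sum_jx_j\|\z-\va_j\|^2$. We regard it as a linear function of $\x\in\real^m$.
\end{definition}

Thus \eqref{eq:lp} minimizes $\ell_{\y}$ over the representations of $\y$. The following theorem says which representation is selected.

\begin{theorem}\label{thm:l1}
Suppose that $\A$ has a unique Delaunay triangulation $\DT(\A)$, and let $\y\in\conv(\A)$. Then the only solution of \eqref{eq:lp} is the barycentric representation of $\y$ in $\DT(\A)$. Hence its support is the vertex set of the smallest simplex of $\DT(\A)$ containing $\y$. In particular, if $\y$ is interior to a $d$-simplex, the support consists of all $d+1$ vertices of that simplex.
\end{theorem}

\begin{proof}
For an exchange $\vv$, the number
\[
\ell_{\z}(\vv)=\|\z\|^2\sum_jv_j-2\langle\z,\A\vv\rangle+\sum_jv_j\|\va_j\|^2=\sum_jv_j\|\va_j\|^2
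\]
does not depend on $\z$. Call it the \emph{cost} of $\vv$. Call $\vv$ \emph{improving} if its cost is negative, or if its cost is zero and its first non-zero entry is negative. Set
\[
\T=\{S:\text{no improving exchange has all its negative entries in }S\}.
\]
For each $\y\in\conv(\A)$, the solutions of \eqref{eq:lp} form a non-empty compact set. Let $\x^-(\y)$ and $\x^+(\y)$ be its first and last elements in lexicographic order.

\emph{$\T$ is a triangulation.} Let $\x$ be a representation of $\y$. If $\x\ne\x^-(\y)$, then $\x^-(\y)-\x$ is improving and has all its negative entries in $\supp\x$, so $\supp\x\notin\T$. If $\x=\x^-(\y)$, no improving $\vv$ has all its negative entries in $\supp\x$. Indeed, for small $\varepsilon>0$, the vector $\x+\varepsilon\vv$ would be a cheaper representation or an earlier solution. Hence $\x^-(\y)$ is the one representation of $\y$ whose support belongs to $\T$. The family $\T$ is closed under subsets by definition. It contains each $\{j\}$, because $\ve_j$ is the only point of $\Delta^m$ at which $\ell_{\va_j}$ vanishes, so that $\x^-(\va_j)=\ve_j$.

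\emph{$\T$ is Delaunay.} Let $S\in\T$ span a $d$-simplex with circumcenter $\vc$ and circumradius $R$, and let $k\notin S$. Write $\va_k=\A\vw$, where $\vw\in\real^m$ is supported in $S$ and $\sum_jw_j=1$. The exchange $\ve_k-\vw$ has all its negative entries in $S$, so it is not improving. Computing its cost at $\z=\vc$ gives
\begin{equation}\label{eq:sphere}
0\le\ell_{\vc}(\ve_k-\vw)=\|\vc-\va_k\|^2-R^2 .
\end{equation}

By uniqueness, $\T=\DT(\A)$, so $\x^-(\y)$ is the barycentric representation of $\y$ in $\DT(\A)$. Now break ties the other way, calling an exchange of cost zero improving if its first non-zero entry is positive. The same argument shows that $\x^+(\y)$ is also this representation. The first and last solutions coincide, so there is only one.
\end{proof}

To see the two tie-breaking rules at work when uniqueness fails, let the atoms be the corners of a square in cyclic order. The exchanges are the multiples of $(-1,1,-1,1)$, and all have cost zero. The first rule excludes the diagonal $\{1,3\}$ from $\T$, and the second excludes $\{2,4\}$. These are the two Delaunay triangulations of the square.

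\subsection{Application: Weighted $\ell_0$ minimization}

Strictness is now a consequence of Theorem \ref{thm:l1}. We use this to recover the remaining result of \citet{ttb}, which concerns the following metric.

\begin{definition}
Let $\y$ be interior to a $d$-simplex of $\DT(\A)$ with circumcenter $\vc$. The \emph{weighted $\ell_0$ metric} $\ell_{W,0}(\x)$ of $\x\in\Delta^m$ is the unweighted mean of $\|\vc-\va_j\|^2$ over $j\in\supp\x$.
\end{definition}

\begin{theorem}\label{thm:l0}
Suppose that $\A$ has a unique Delaunay triangulation and that $\y$ is interior to one of its $d$-simplices. Then the solution $\x^*$ of \eqref{eq:lp} is the only minimizer of $\ell_{W,0}$ among the representations of $\y$.
\end{theorem}

\begin{proof}
Let the simplex have vertex set $S$ and circumradius $R$. Take $k\notin S$ and $\vw$ as in \eqref{eq:sphere}. Since $\supp\x^*=S$, the vector $\x^*+\varepsilon(\ve_k-\vw)$ is another representation of $\y$ for small $\varepsilon>0$. By Theorem \ref{thm:l1} it is not optimal, so the inequality in \eqref{eq:sphere} is strict. Hence every representation $\x$ of $\y$ satisfies $\ell_{W,0}(\x)\ge R^2$, with equality exactly when $\supp\x\subseteq S$, that is, when $\x=\x^*$.
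\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

In our notation, the calculation in \citep{ttb,mmt} is as follows. Take any Delaunay triangulation and a $d$-simplex of it that contains $\y$, with vertex set $S$, circumcenter $\vc$ and circumradius $R$. If $\x^*$ is the barycentric representation of $\y$ and $\x$ is any representation, then
\begin{equation}\label{eq:classical}
\ell_{\y}(\x)-\ell_{\y}(\x^*)=\ell_{\vc}(\x-\x^*)=\sum_{j\notin S}x_j\bigl(\|\vc-\va_j\|^2-R^2\bigr)\ge0 .
\end{equation}
Under strictness, equality forces $\supp\x\subseteq S$ and so $\x=\x^*$. This is a complete proof if the atoms are in general position, or if the empty sphere condition is read as referring to closed balls. In both cases strictness is built into the hypothesis.

With the standard definition and uniqueness alone, \eqref{eq:classical} shows only that $\x^*$ is one of the solutions. The standard way to exclude the others has three further steps \citep[see][]{drs}.
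\begin{enumerate}
\item Lift the atoms to $(\va_j,\|\va_j\|^2)$ and prove that the lower faces of their convex hull project to a polyhedral subdivision of $\conv(\A)$.
\item Identify the full-dimensional cells of this subdivision with the empty spheres through affinely spanning sets of atoms.
\item Prove that a cell which is not a simplex can be triangulated in two ways, each of which extends, face to face, to a triangulation refining the whole subdivision.
\end{enumerate}
The proof of Theorem \ref{thm:l1} replaces these three steps and also \eqref{eq:classical}. No cell other than a simplex arises in it. Neighboring simplices fit together automatically, because each point has only one first solution.

Finally, the hypothesis of Theorem \ref{thm:l1} cannot be weakened. Two different Delaunay triangulations give different barycentric representations to the centroid of any simplex that belongs to just one of them. By \eqref{eq:classical}, both representations solve \eqref{eq:lp}.

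\section{Conclusion}

We have given an elementary proof that weighted $\ell_1$ minimization recovers the Delaunay simplex of a point whenever the Delaunay triangulation is unique. Either lexicographic rule for breaking ties turns the solutions of the program into a Delaunay triangulation, so uniqueness leaves no ties to break. The strict empty sphere property, which the usual proof takes as its input, follows from the result, and with it the equivalence of the weighted $\ell_0$ and weighted $\ell_1$ problems.

\begin{thebibliography}{99}

\bibitem[Abadie and L'Hour(2021)]{al}
A.~Abadie and J.~L'Hour, ``A penalized synthetic control estimator for disaggregated data,'' \emph{J. Amer. Statist. Assoc.}, vol.~116, pp.~1817--1834, 2021.

\bibitem[Dantzig et~al.(1955)]{dow}
G.~B. Dantzig, A.~Orden, and P.~Wolfe, ``The generalized simplex method for minimizing a linear form under linear inequality restraints,'' \emph{Pacific J. Math.}, vol.~5, pp.~183--195, 1955.

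\bibitem[De~Loera et~al.(2010)]{drs}
J.~A. De~Loera, J.~Rambau, and F.~Santos, \emph{Triangulations: Structures for Algorithms and Applications}. Springer, 2010.

\bibitem[Edelsbrunner and M\"ucke(1990)]{em}
H.~Edelsbrunner and E.~P. M\"ucke, ``Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms,'' \emph{ACM Trans. Graph.}, vol.~9, pp.~66--104, 1990.

\bibitem[Edelsbrunner and Seidel(1986)]{es}
H.~Edelsbrunner and R.~Seidel, ``Voronoi diagrams and arrangements,'' \emph{Discrete Comput. Geom.}, vol.~1, pp.~25--44, 1986.

\bibitem[Mueller et~al.(2024)]{mmt}
M.~Mueller, J.~M. Murphy, and A.~Tasissa, ``Locality regularized reconstruction: Structured sparsity and Delaunay triangulations,'' arXiv:2405.00837, 2024.

\bibitem[Opocher(2026)]{opocher}
G.~Opocher, ``Learning where to look: The geometry of data combination and collection,'' arXiv:2607.04885, 2026.

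\bibitem[Pag\`es and Wilbertz(2010)]{pw}
G.~Pag\`es and B.~Wilbertz, ``Intrinsic stationarity for vector quantization: Foundation of dual quantization,'' arXiv:1010.4642, 2010.

\bibitem[Rajan(1994)]{rajan}
V.~T. Rajan, ``Optimality of the Delaunay triangulation in $\real^d$,'' \emph{Discrete Comput. Geom.}, vol.~12, pp.~189--202, 1994.

\bibitem[Strang(2020)]{strang}
A.~Strang, ``Solutions to the minimum variance problem using Delaunay triangulation,'' \emph{SIAM J. Discrete Math.}, vol.~34, pp.~2510--2531, 2020.

\bibitem[Sturmfels(1996)]{sturmfels}
B.~Sturmfels, \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem[Sturmfels and Thomas(1997)]{st}
B.~Sturmfels and R.~R. Thomas, ``Variation of cost functions in integer programming,'' \emph{Math. Program.}, vol.~77, pp.~357--387, 1997.

\bibitem[Tasissa et~al.(2021)]{ttb}
A.~Tasissa, P.~Tankala, and D.~Ba, ``Weighed $\ell_1$ on the simplex: Compressive sensing meets locality,'' arXiv:2104.13894, 2021.

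\bibitem[Walkup and Wets(1969)]{ww}
D.~W. Walkup and R.~J.-B. Wets, ``Lifting projections of convex polyhedra,'' \emph{Pacific J. Math.}, vol.~28, pp.~465--475, 1969.

\end{thebibliography}

\end{document}
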